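\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\y}{\bm{y}}
\newcommand{\n}{\bm{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tho}{\theta^{\circ}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Global Convergence of Distributed Adaptive Spatial Filtering with Finite Batches and Inexact Local Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Distributed Adaptive Signal Fusion (DASF) framework, the nodes of a sensor network compute a spatial filter by taking turns at a compressed problem, built each time from a fresh batch of $N$ samples. The existing theory assumes exact statistics and, for inexact local solvers, guarantees only stationarity. We analyze the algorithm at finite $N$, for a class of non-convex problems that includes principal component, generalized eigenvalue and trace-ratio problems. We prove that the expected cost is within $O(1/N)$ of the \emph{global} optimum after $O(\log N)$ iterations, from every initial filter, on every connected network, and with any local solver satisfying a sufficient decrease condition. The estimation errors are essential, as global convergence fails with exact statistics. We also show that inexact solvers can outperform exact ones. On a principal component problem with $M$ channels, the exact solver needs $e^{\Omega(M)}$ iterations, while a single gradient step per node needs $O(\log^3M)$. Finally, for Max-SNR filtering of Gaussian sources we obtain the limiting law of the steady-state error. It does not depend on the network, equals the centralized law for the exact solver, and is strictly smaller for a truncated power method.
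\end{abstract}

\section{Introduction}

Many tasks in a wireless sensor network (WSN) amount to combining the channels of all nodes into a few output signals. The best combination depends on the correlations between nodes, which no node can measure alone, and streaming the raw signals to a fusion center is often too expensive. The Distributed Adaptive Signal Fusion (DASF) framework \cite{part1,part2} avoids this by exchanging only filtered signals. At each iteration, one node receives a compressed batch of $N$ new samples, solves a small instance of the centralized problem, and passes the turn to another node. The framework has been extended to non-smooth \cite{nonsmooth} and fractional \cite{fractional} problems. Hovine and Bertrand \cite{inexact} showed that the local problems need not be solved exactly: a few steps of any descent method in the sense of \cite{abs} give convergence to the set of stationary points, with an $O(i^{-1/2})$ bound on a local stationarity measure after $i$ iterations.

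The purpose of DASF, however, is to deliver the filter that a fusion center would compute, and two gaps separate these results from that goal. The first is non-convexity. In principal component analysis (PCA) or Max-SNR filtering every eigenvector is stationary, including the worst one. For exact solvers, global optimality is argued in \cite{part2} under additional conditions, from the instability of the other fixed points, but without a bound on the time needed to leave them. The second gap is that the proofs take $N=\infty$. With finite batches, each node solves a different problem and the cost is no longer monotone. It was not known how close to the optimum the algorithm then settles.

The literature on saddle points does not close these gaps. One line of work shows that the initial points attracted to a saddle form a null set \cite{lee,musat,qiu}, which requires a differentiable and suitably non-singular update. A second line relies on noise, either injected \cite{ge,jin,lijordan} or already present in the gradients \cite{pemantle,daneshmand,hsieh}, and concerns gradient-type recursions with small steps. In DASF the solver is a black box. Even for the exact solver and the power method, the update can be singular, and it can be discontinuous where the filter of a node loses rank.

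In this work, we show that finite batches resolve the first difficulty. Our main result (Theorem~\ref{th:main}) is that DASF reaches the global optimum, up to an expected excess cost $O(1/N)$, in $O(\log N)$ iterations. The solver only has to decrease the cost of the batch it is given by a sufficient amount. It may be discontinuous, use past data, or even know the true statistics and try to remain at a saddle. The argument is in the spirit of Le Cam's two-point method \cite{lecam}. With a probability that does not vanish as $N$ grows, several consecutive batches look as if they came from a slightly rotated signal. For that signal the current filter is already past the saddle, so every descent method must move away. To our knowledge this is the first finite-batch guarantee for DASF, and saddle avoidance for an arbitrary descent method is new even for a single node.

We then compare solvers. The simulations of \cite{inexact} suggest that inexact solvers make better use of computation. We prove that they can also need exponentially fewer \emph{iterations}, and hence exponentially less communication, than the exact solver (Theorem~\ref{th:sep}), and that they can be more accurate in steady state (Theorem~\ref{th:steady}). The latter result also shows that the steady-state error of the Max-SNR filter does not depend on the network to first order, a property known for diffusion and decentralized gradient methods \cite{sayed,versini}, where samples rather than channels are distributed.

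Section~\ref{sec:problem} defines the problems and the data model, and Section~\ref{sec:dasf} recalls the algorithm. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:compare} compares exact and inexact solvers, and Section~\ref{sec:concl} discusses the scope of the results. The Appendix verifies our hypotheses for common solvers and problems.

\section{Problem Statement}
\label{sec:problem}

Node $k$ of a connected network of $K$ nodes observes an $M_k$-channel signal $\y_k$. These signals are stacked into $\y\in\R^M$, and a filter $X\in\R^{M\times Q}$ with $Q<M$ is partitioned accordingly into blocks $X_k$. We study the DASF problems of the form
\begin{equation}
\label{eq:problem}
\min_X\ \varphi(X^T\y)\quad\text{s.t.}\quad X^TR_nX=I_Q .
\end{equation}
Here either $R_n=I$, or $R_n=\E[\n\n^T]$ for a second signal $\n$ observed in the same way as $\y$. The cost $\varphi$ is an infinitely differentiable function of finitely many moments of its argument, and is unchanged when $X$ is replaced by $XU$ with $U$ orthogonal. It may involve several signals in place of $\y$.

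With $R_y=\E[\y\y^T]$, the cost $-\tr(X^TR_yX)$ gives the generalized eigenvalue decomposition (GEVD) used for Max-SNR filtering, and PCA if $R_n=I$. The trace-ratio problem has $R_n=I$ and cost $-\tr(X^TR_yX)/\tr(X^TR_vX)$, where $R_v$ is the covariance of another signal.

Let $\tau$ be the list of the tensors ($\y\y^T$, $\n\n^T$, and possibly others, of order at most $k_0$) whose expectations enter \eqref{eq:problem}. We view $\tau$ as a vector in a direct sum of spaces of symmetric tensors. Throughout, $\norm{\cdot}$ is the Euclidean (Frobenius) norm and $\norm{\cdot}_2$ the spectral norm. The true statistics are $\tho\triangleq\E\tau$. At iteration $i$ they are replaced by the average $\hth^i$ of $\tau$ over $N$ new samples.

\begin{assumption}[Data]
\label{ass:data}
The samples are independent and identically distributed, and for some $\nu\ge3$,
\begin{equation}
\E\norm{\tau-\tho}^4\le\nu,\qquad \operatorname{Cov}(\tau)\succeq\nu^{-1}I,\qquad k_0\norm{\tho}\le\nu .
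\end{equation}
\end{assumption}

Such a $\nu$ exists whenever the signals have a joint density and moments of order $4k_0$, because a non-constant polynomial of the signals then has positive variance.

For $X$ of full column rank and $\theta$ near $\tho$, let $F(X,\theta)$ be the cost of the normalized filter $X(X^TR_nX)^{-1/2}$, with all moments taken from $\theta$. It depends on $X$ only through the subspace $x\triangleq\range X$, so we also write $F(x,\theta)$. Problem \eqref{eq:problem} is the minimization of
\begin{equation}
L(x)\triangleq F(x,\tho),
\end{equation}
whose minimum we denote by $L^\star$.

For an orthogonal $O\in\R^{M\times M}$, let $O\cdot\theta$ be the moments obtained when all signals are multiplied by $O$. Since $(OX)^T(O\y)=X^T\y$, we have
\begin{equation}
\label{eq:rotation}
F(Ox,O\cdot\theta)=F(x,\theta).
\end{equation}
Thus a small change of the statistics can move a saddle point in any direction. This consequence of the inner-product structure of DASF problems is the basis of our proof.

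\section{DASF Overview}
\label{sec:dasf}

We recall the algorithm for a general topology \cite{part1}. The updating node at iteration $i$ is $q=q^i\triangleq1+(i\bmod K)$. The network is pruned to a spanning tree, which splits into branches when $q$ is removed. Let $D_l$ be the diagonal $0$--$1$ matrix selecting the channels of branch $l$, let $I^{(q)}$ consist of the $M_q$ columns of $I_M$ belonging to node $q$, and set
\begin{equation}
C_q(X)\triangleq[\,I^{(q)},\ D_1X,\ D_2X,\ \dots\,].
\end{equation}
Starting from a full-rank $X^0$, each iteration has three steps.
\begin{enumerate}
\item \textbf{Data aggregation.} Each node $k\neq q$ filters its new batch with $X_k^i$, and the outputs are summed along each branch. Node $q$ obtains $N$ samples of $C_q(X^i)^T\y$, and likewise for the other signals. If $R_n=I$, it obtains $C_q(X^i)^TC_q(X^i)$ in the same way.
\item \textbf{Local solution.} Node $q$ applies a solver to the instance of \eqref{eq:problem} defined by these samples, that is, to $\min_{\tilde X}F(C_q(X^i)\tilde X,\hth^i)$. The solver starts from $\tilde X^0=[X_q^{iT},I_Q,\dots,I_Q]^T$, which represents $X^i$.
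\item \textbf{Parameter update.} The blocks of the result $\tilde X$ are sent down the branches, which implements $X^{i+1}=C_q(X^i)\tilde X$.
\end{enumerate}
When $R_n$ is estimated, the constraint changes with the batch. Node $q$ therefore begins step 2 by renormalizing $X^i$. This is a multiplication by a $Q\times Q$ matrix, which it applies to the received signals and includes in its reply. It does not change $x^i\triangleq\range X^i$.

We call $\range C_q(X^i)$ the \emph{local space}. It contains $x^i$ and all the channels of node $q$. \emph{Round} $t$ consists of the iterations $tK,\dots,tK+K-1$, and we write $x_t\triangleq x^{tK}$.

\section{DASF with Finite Batches}
\label{sec:main}

\subsection{Useful concepts from Grassmann geometry}

The $Q$-dimensional subspaces of $\R^M$ form a compact manifold \cite{eas}. Its geodesic distance $d(x,x')$ is the Euclidean norm of the vector of principal angles, so $d^2\le Q\pi^2/4$. If $\bar X$ is an orthonormal basis of $\bar x$, the tangent vectors at $\bar x$ are the matrices $e$ with $\bar X^Te=0$. We use the chart $\bar x+e\triangleq\range(\bar X+e)$. Every $x$ with $d(x,\bar x)\le1$ equals $\bar x+e$ for a unique $e$, and $\norm e\le2d(x,\bar x)$.

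The gradient $\nabla F(x,\theta)$ is the ordinary gradient at an orthonormal basis of $x$, and $\nabla_qF$ is its block at node $q$. Their norms do not depend on the basis. We denote by $\Omega$ the set of stationary points of $L$ and by $\mathcal V\triangleq L(\Omega)$ the set of stationary values. At $\bar x\in\Omega$, the Hessian $H$ satisfies
\begin{equation}
\label{eq:taylor}
L(\bar x+e)=L(\bar x)-h(e)+O(\norm e^3),\qquad \norm{\nabla L(\bar x+e)}=\norm{He}+O(\norm e^2),
\end{equation}
where $h(e)\triangleq-\frac12\langle e,He\rangle$.

A single constant $\kappa\ge\max(K,Q,2)$ will measure the regularity of the problem and of the solver. All conditions involving $\kappa$ remain true when it is increased. We first take it so large that $F$ and its derivatives in $(X,\theta)$ up to order two are bounded by $\kappa$, for $X$ orthonormal and $\norm{\theta-\tho}\le1/\kappa$. On this set, integration along geodesics gives the following facts.
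\begin{itemize}
\item[(F1)] $\norm{\nabla F}$ and $\norm{\nabla_qF}$ are $\kappa$-Lipschitz in $x$ and in $\theta$.
\item[(F2)] $F(\cdot,\theta)-F(\cdot,\theta')$ is $\kappa\norm{\theta-\theta'}$-Lipschitz.
\item[(F3)] $|L(x)-L(\bar x)|\le\frac\kappa2d(x,\bar x)^2$ for $\bar x\in\Omega$.
\end{itemize}
In expressions such as $\kappa^{O(1)}$, the exponent is an absolute constant.

\subsection{DASF algorithm with an admissible solver}

\begin{definition}[Admissible solver]
\label{def:adm}
A local solver is admissible if it always returns a full-rank filter, does not use future batches, and satisfies
\begin{equation}
\label{eq:adm}\tag{A}
F(x^i,\hth^i)-F(x^{i+1},\hth^i)\ge\frac1\kappa\Big(d(x^i,x^{i+1})^2+\norm{\nabla_{q^i}F(x^i,\hth^i)}^2\Big)
\end{equation}
whenever $\norm{\hth^i-\tho}\le1/\kappa$.
\end{definition}

Condition \eqref{eq:adm} concerns only the cost of the current batch, and asks for no decrease when the batch is atypical. Appendix~\ref{apx:solvers} shows that the following solvers are admissible.
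\begin{itemize}
\item \textbf{The inexact solvers of \cite[Definition 1]{inexact}}, with uniform constants and a bounded number of inner iterations.
\item \textbf{One gradient step} on the local problem, with a sufficiently small fixed step size.
\item \textbf{The power method} for the GEVD, with a bounded number of inner iterations.
\item \textbf{The safeguarded exact solver} for the GEVD. It returns the exact local solution if the $Q$-th and $(Q+1)$-th local eigenvalues differ by at least a fixed threshold, and takes one power step otherwise.
\end{itemize}

Better constants are available for a narrower class, which contains the gradient step.

\begin{definition}[Smooth solver]
\label{def:smooth}
An admissible solver is smooth if each round has the form $x_{t+1}=\Phi(x_t,\hth^{tK},\dots,\hth^{tK+K-1})$ for a fixed map $\Phi$, with \eqref{eq:adm} valid for all values of the arguments, and if
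\begin{enumerate}
\item $\Phi(x,\theta,\dots,\theta)=x$ whenever $\nabla F(x,\theta)=0$ and $\norm{\theta-\tho}\le1/\kappa$;
\item in the chart at any $\bar x\in\Omega$, the first two derivatives of $\Phi$ are bounded by $\kappa$ within distance $1/\kappa$ of $(\bar x,\tho,\dots,\tho)$.
\end{enumerate}
\end{definition}

\subsection{Convergence and Optimality}

Our assumption on the cost combines a non-degeneracy condition with the strict saddle property \cite{ge}.

\begin{assumption}[Landscape]
\label{ass:land}
(i) For all $x$, $d(x,\Omega)\le\kappa\norm{\nabla L(x)}$, and distinct stationary values differ by at least $1/\kappa$. (ii) At every stationary point that is not a global minimizer, the Hessian has a negative eigenvalue.
\end{assumption}

For a suitable $\kappa$, this holds for \emph{every} PCA, GEVD and trace-ratio problem with positive definite covariances, including those with repeated eigenvalues (Appendix~\ref{apx:problems}).

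The proof has three parts. We first show that a round decreases, up to a quadratic error, the cost of every nearby problem at once (Lemmas~\ref{lem:round} and~\ref{lem:rot}). We then use a rotated problem to show that the iterates pass a saddle with positive probability (Lemmas~\ref{lem:escape} and~\ref{lem:smooth}). A drift argument finally bounds the time spent near each stationary value (Lemma~\ref{lem:band}). Assumptions~\ref{ass:data} and~\ref{ass:land} are in force and the solver is admissible. We set
\begin{equation}
a\triangleq\frac1{6\kappa^5},\quad b\triangleq16\kappa^3,\quad\gamma\triangleq\frac a{\kappa^3},\quad\beta\triangleq bK\sqrt{3\nu},\quad\Gamma\triangleq\frac{32\beta}{\gamma^2},\quad\sigma\triangleq\frac1{\sqrt N},
\end{equation}
and measure the estimation errors of round $t$ by
\begin{equation}
\epsilon_t(\theta)\triangleq\sum_{i=tK}^{tK+K-1}\norm{\hth^i-\theta}^2,\qquad\zeta_t\triangleq bN\epsilon_t(\tho).
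\end{equation}
Expanding the fourth moment of a sum of independent centered vectors gives $\E\norm{\hth^i-\tho}^4\le3\nu/N^2$. Hence $\E\zeta_t^2\le\beta^2$ and $\E\zeta_t\le\beta$. Moreover, $\zeta_t$ is independent of everything that precedes round $t$.

\begin{lemma}[Decrease of all nearby costs]
\label{lem:round}
For every $\theta$ with $\norm{\theta-\tho}\le1/(2\kappa)$ and every realization of the batches,
\begin{align}
F(x^{i+1},\theta)&\le F(x^i,\theta)+b\norm{\hth^i-\theta}^2,\label{eq:onestep}\\
F(x_{t+1},\theta)&\le F(x_t,\theta)-a\Big(d(x_t,x_{t+1})^2+\norm{\nabla F(x_t,\theta)}^2\Big)+b\,\epsilon_t(\theta).\label{eq:round}
\end{align}
\end{lemma}

\begin{proof}
Write $d_i=d(x^i,x^{i+1})$, $g_i=\norm{\nabla_{q^i}F(x^i,\theta)}$ and $\delta_i=\norm{\hth^i-\theta}$. We claim that
\begin{equation}
\label{eq:claim}
F(x^i,\theta)-F(x^{i+1},\theta)\ge\frac{d_i^2+g_i^2}{2\kappa}-b\delta_i^2 .
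\end{equation}
If $\delta_i>1/(2\kappa)$, then $b\delta_i^2>4\kappa$, and \eqref{eq:claim} follows from $|F|\le\kappa$, $g_i\le\kappa$ and $d_i^2\le\kappa\pi^2/4$. Otherwise \eqref{eq:adm} applies. By (F1) and (F2), the left-hand side is then at least
\[
\kappa^{-1}\big(d_i^2+g_i^2/2-\kappa^2\delta_i^2\big)-\kappa\delta_id_i,
\]
and \eqref{eq:claim} follows from $\kappa\delta_id_i\le d_i^2/(2\kappa)+\kappa^3\delta_i^2/2$. This proves \eqref{eq:onestep}.

Let $\ell=\sum_id_i$, with sums taken over round $t$. Each node updates once in the round, so (F1) gives $\norm{\nabla F(x_t,\theta)}^2\le\sum_i(g_i+\kappa\ell)^2$. As $d(x_t,x_{t+1})\le\ell$ and $\ell^2\le K\sum_id_i^2$,
\[
d(x_t,x_{t+1})^2+\norm{\nabla F(x_t,\theta)}^2\le3\kappa^4\sum\nolimits_i(d_i^2+g_i^2).
\]
Summing \eqref{eq:claim} over the round gives \eqref{eq:round}.
\end{proof}

The next lemma reduces \eqref{eq:round} to a scalar recursion, governed by the increasing function
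\begin{equation}
\psi(z)\triangleq z-\gamma\dist(z,\mathcal V).
\end{equation}

\begin{lemma}[Rotated problems]
\label{lem:rot}
We have
\begin{equation}
\label{eq:scalar}
L(x_{t+1})\le\psi(L(x_t))+\zeta_t/N,
\end{equation}
and at every $\bar x\in\Omega$,
\begin{equation}
\label{eq:hess}
a\norm{He}^2\ge\gamma h(e)\quad\text{for all tangent } e.
\end{equation}
Moreover, for each unit tangent vector $v$ at $\bar x$ there is a one-parameter group of orthogonal matrices $O_s$ with the following properties. The curve $s\mapsto O_s\bar x$ has unit speed and initial velocity $v$, the curve $\theta_s\triangleq O_s\cdot\tho$ has speed at most $\nu$, and for $|s|\le1/(2\kappa\nu)$,
\begin{equation}
\label{eq:scalarrot}
F(x_{t+1},\theta_s)\le\psi(F(x_t,\theta_s))+b\,\epsilon_t(\theta_s).
\end{equation}
\end{lemma}

\begin{proof}
By (F3) and Assumption~\ref{ass:land}(i),
\begin{equation}
\label{eq:pl}
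\gamma\dist(L(x),\mathcal V)\le a\norm{\nabla L(x)}^2 .
\end{equation}
With \eqref{eq:round}, this gives \eqref{eq:scalar}. Taking $x=\bar x+se$ in \eqref{eq:pl} and letting $s\to0$ in \eqref{eq:taylor} gives \eqref{eq:hess}.

The matrix $Z=v\bar X^T-\bar Xv^T$ is skew-symmetric, with $Z\bar X=v$ and $\norm Z_2\le1$. Take $O_s=\exp(sZ)$. The orbit of $\bar x$ has constant speed and initial velocity $v$, and the speed of $\theta_s$ is at most $k_0\norm Z_2\norm{\tho}\le\nu$. By \eqref{eq:rotation}, $F(x,\theta_s)=L(O_{-s}x)$. Hence \eqref{eq:pl} also holds for $F(\cdot,\theta_s)$, with the same set $\mathcal V$, and \eqref{eq:scalarrot} follows from \eqref{eq:round}.
\end{proof}

Inequality \eqref{eq:scalar} gives no progress when the cost is within $O(1/N)$ of a stationary value. We say that the algorithm \emph{escapes with parameters $(T,p)$} if, for every $c\in\mathcal V\setminus\{L^\star\}$ and conditionally on any history up to round $t$,
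\begin{equation}
\label{eq:escape}
|L(x_t)-c|\le\Gamma/N\quad\Longrightarrow\quad\Prob\big(L(x_{t+T})\le c-2\Gamma/N\big)\ge p .
\end{equation}
To prove \eqref{eq:escape}, we shift time so that $t=0$ and let $\mathcal B\triangleq\{L(x_T)>c-2\Gamma/N\}$ be the event of failure. Summing \eqref{eq:round} shows that, on $\mathcal B$,
\begin{equation}
\label{eq:localize}
a\sum_{t<T}\Big(d(x_t,x_{t+1})^2+\norm{\nabla L(x_t)}^2\Big)\le\sigma^2\Big(3\Gamma+\sum_{t<T}\zeta_t\Big).
\end{equation}
A trajectory that fails therefore cannot travel far. This is the ``improve or localize'' principle of \cite{jin}.

\begin{lemma}[Escape with any admissible solver]
\label{lem:escape}
There are $T$ and $p>0$, independent of $N$, such that \eqref{eq:escape} holds for all sufficiently large $N$.
\end{lemma}

\begin{proof}
Let $D=\kappa\sqrt{(3\Gamma+bK)/a}$. For a given $\theta$, let $\mathcal E(\theta)$ be the event that all $KT$ estimates $\hth^i$ of the next $T$ rounds lie within $\sigma$ of $\theta$. We will find constants $A$ and $T$, and a point $\theta$ depending only on $x_0$, such that $\norm{\theta-\tho}\le\nu A\sigma$ and $\mathcal E(\theta)\cap\mathcal B=\emptyset$.

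This suffices. Indeed, $\sqrt N(\hth^i-\tho)$ converges in law to a Gaussian vector with a positive density. Cover the ball of radius $\nu A$ with finitely many balls of radius $1/2$. For large $N$, each has probability at least some $p_0>0$, and every unit ball centered in the large ball contains one of them. Thus $\Prob(\mathcal E(\theta))\ge p\triangleq p_0^{KT}$.

\emph{Case 1: $\norm{\nabla L(x_0)}>D\sigma/\kappa$.} Take $\theta=\tho$. On $\mathcal E(\tho)$ we have $\zeta_t\le bK$, so \eqref{eq:round} gives $L(x_1)\le c-2\Gamma\sigma^2$. For large $N$, $\psi(c-2\Gamma\sigma^2)=c-2(1+\gamma)\Gamma\sigma^2$. Since $2\gamma\Gamma\ge bK$ and $\psi$ is increasing, \eqref{eq:scalar} keeps the cost at or below $c-2\Gamma\sigma^2$ up to round $T$.

\emph{Case 2: $\norm{\nabla L(x_0)}\le D\sigma/\kappa$.} There is then an $\bar x\in\Omega$ with $d(x_0,\bar x)\le D\sigma$. For large $N$, (F3) and the spacing of $\mathcal V$ force $L(\bar x)=c$. By Assumption~\ref{ass:land}(ii), $H$ has a unit eigenvector $v$ with a negative eigenvalue, and by \eqref{eq:hess} this eigenvalue is at most $-1/(2\kappa^3)$. Apply Lemma~\ref{lem:rot} to $v$ with $s=A\sigma$, take $\theta=\theta_s$, and define
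\[
u_t\triangleq N\big(c-F(x_t,\theta_s)\big)=N\big(c-L(O_{-s}x_t)\big).
\]
We have $L(O_{-s}\bar x)\le c-s^2/(4\kappa^3)+O(s^3)$, uniformly in $\bar x$ and $v$ by compactness. The point $O_{-s}x_0$ is within $D\sigma$ of $O_{-s}\bar x$, and $\norm{\nabla L}\le\kappa(A+D)\sigma$ on the geodesic between them. Therefore
\[
u_0\ge\frac{A^2}{4\kappa^3}-\kappa D(A+D)-o(1)\qquad(N\to\infty).
\]
Fix $A$ such that $u_0\ge\Gamma$ for all large $N$.

Suppose that $\mathcal E(\theta_s)$ and $\mathcal B$ both occur. Then $\zeta_t\le bK(1+\nu A)^2$. By \eqref{eq:localize} and the Cauchy--Schwarz inequality, $d(x_t,x_0)\le C_1T\sigma$ for $t\le T$, where $C_1$ depends on neither $T$ nor $N$. By (F3),
\begin{equation}
\label{eq:poly}
|u_t|\le\tfrac\kappa2(C_1T+D+A)^2,\qquad t\le T .
\end{equation}
Fix $T$ such that the right-hand side is less than $(1+\gamma/2)^T\Gamma$. For large $N$, \eqref{eq:poly} shows that $c$ is the stationary value nearest to $F(x_t,\theta_s)$. As $\epsilon_t(\theta_s)\le K\sigma^2$, inequality \eqref{eq:scalarrot} becomes
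\[
u_{t+1}\ge u_t+\gamma|u_t|-bK .
\]
Since $u_0\ge\Gamma\ge2bK/\gamma$, induction gives $u_T\ge(1+\gamma/2)^T\Gamma$. This contradicts \eqref{eq:poly}.
\end{proof}

The probability in Lemma~\ref{lem:escape} can be very small. For smooth solvers it can be made equal to $1/2$, by following an unstable direction as in \cite{pemantle}. The excitation of that direction, which is usually assumed, here follows from \eqref{eq:rotation}.

\begin{lemma}[Escape with a smooth solver]
\label{lem:smooth}
If the solver is smooth and $N\ge(\kappa\nu)^{O(1)}$, then \eqref{eq:escape} holds with $p=1/2$ and $T\le\kappa^{O(1)}\log\nu$.
\end{lemma}

\begin{proof}
Take $T=\lceil c_0\gamma^{-1}\log(\kappa\nu)\rceil$ and $N\ge(\kappa\nu)^{c_1}$, where first $c_0$ and then $c_1$ are chosen as large absolute constants. By Markov's inequality, $\mathcal E\triangleq\{\sum_{t<T}\zeta_t\le8\beta T\}$ has probability at least $7/8$. It remains to show that $\Prob(\mathcal E\cap\mathcal B)\le3/8$.

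Let $\bar x$ be a stationary point nearest to $x_0$, and let $\xi_t$ stack the $K$ vectors $\sqrt N(\hth^i-\tho)$ of round $t$. On $\mathcal E\cap\mathcal B$, \eqref{eq:localize} and Assumption~\ref{ass:land}(i) give $x_t=\bar x+\sigma e_t$, with
\[
\norm{e_t}\le\Lambda\quad(t\le T),\qquad\norm{\xi_t}\le\Lambda\quad(t<T),\qquad\Lambda\triangleq6\kappa T\sqrt{\Gamma/a}.
\]
As before this forces $L(\bar x)=c$, so we may assume that $\bar x$ is a saddle. By Definition~\ref{def:smooth} and Taylor's theorem, on $\mathcal E\cap\mathcal B$,
\begin{equation}
\label{eq:lin}
e_{t+1}=Je_t+B\xi_t+\rho_t,\qquad\norm{\rho_t}\le\kappa\sigma\Lambda^2,
\end{equation}
where $J$ and $B$ are the partial derivatives of $\Phi$ at $(\bar x,\tho,\dots,\tho)$.

We first find an unstable direction. Apply \eqref{eq:round} to a round that starts at $\bar x+se$ with all estimates equal to $\tho$, and let $s\to0$. With \eqref{eq:taylor} and \eqref{eq:hess}, this gives
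\[
h(Je)\ge h(e)+a\norm{He}^2\ge(1+\gamma)h(e).
\]
As $h(e)>0$ for some $e$, the norms $\norm{J^t}^2$ grow at least like $(1+\gamma)^t$. Hence $J$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge\sqrt{1+\gamma}\ge1+\gamma/3$. Let $w$ be a unit vector with $w^*J=\lambda w^*$.

We next show that the estimation errors excite $w$. Normalizing the larger of the real and imaginary parts of $w$ gives a real unit vector $v$ with $|w^*v|\ge1/\sqrt2$. For the corresponding rotations, $O_s\bar x$ is stationary for $F(\cdot,\theta_s)$, so $\Phi(O_s\bar x,\theta_s,\dots,\theta_s)=O_s\bar x$. Differentiating at $s=0$ gives $Jv+B\Delta=v$ for some $\Delta$ with $\norm\Delta\le\nu\sqrt K$. Thus $w^*B\Delta=(1-\lambda)w^*v$. After multiplying $w$ by a phase, the real linear form $\ell(\xi)\triangleq\operatorname{Re}(w^*B\xi)$ therefore has norm at least $\gamma/(5\nu\sqrt K)$.

Now multiply \eqref{eq:lin} by $\lambda^{-t}w^*$ and sum over $t<T$. On $\mathcal E\cap\mathcal B$ we obtain
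\[
\Big|\lambda w^*e_0+w^*B\xi_0+\sum_{t=1}^{T-1}\lambda^{-t}w^*B\xi_t\Big|\le\omega\triangleq\Lambda|\lambda|^{1-T}+T\kappa\sigma\Lambda^2 .
\]
Given $\xi_1,\dots,\xi_{T-1}$, which are independent of $\xi_0$, this confines $\ell(\xi_0)$ to an interval of length $2\omega$. We have $\ell(\xi_0)=N^{-1/2}\sum_{j=1}^NZ_j$, where the $Z_j$ are i.i.d.\ and centered, with variance $\varsigma^2\ge\norm\ell^2/\nu$ and $\E Z_j^4\le K^2\nu\norm\ell^4$. By the Berry--Esseen theorem \cite{feller}, the distribution function of such a sum differs from the Gaussian one by at most $3\sigma\E|Z_1|^3/\varsigma^3$. Hence
\[
\Prob(\mathcal E\cap\mathcal B)\le\frac\omega\varsigma+\frac{6\sigma\E|Z_1|^3}{\varsigma^3}\le(\kappa\nu)^{O(1)}(\omega+\sigma).
\]
The choice of $c_0$ makes the contribution of $\Lambda|\lambda|^{1-T}$ at most $1/8$, and the choice of $c_1$ makes the rest at most $1/4$.
\end{proof}

Cut the real line at the midpoints between consecutive stationary values. We call the resulting intervals \emph{bands}, and assign each midpoint to the band below it.

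\begin{lemma}[Time spent in a band]
\label{lem:band}
Suppose that \eqref{eq:escape} holds, and set $\eta\triangleq\gamma p/(32T)$ and $t_1\triangleq T\lceil\eta^{-1}\log(6\kappa^2N^3)\rceil$. Given any history with $L(x_t)$ in the band of some $c>L^\star$, the probability that $L(x_t),\dots,L(x_{t+t_1})$ all lie in that band is at most $1/N$.
\end{lemma}

\begin{proof}
Let $u_t\triangleq N(c-L(x_t))$. By \eqref{eq:scalar}, we always have $u_{t+1}\ge u_t-\zeta_t$, and inside the band $u_{t+1}\ge u_t+\gamma|u_t|-\zeta_t$. Consider the non-increasing function
\[
V(u)\triangleq\frac{\Gamma}{\max(u,\Gamma)}+\varepsilon\max(-u,0),\qquad\varepsilon\triangleq\frac p{4(\Gamma+\beta T)},
\]
and note that $p/(8T)\le\varepsilon\Gamma\le1/4$. We condition on the history, with $u_t=u$ in the band, and distinguish three cases.

If $u\ge\Gamma$, then $u_{t+1}\ge(1+\gamma/2)u$ unless $\zeta_t>\gamma u/2$, and $\max(-u_{t+1},0)\le\zeta_t^2/(4u)$. By Markov's inequality,
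\[
\E V(u_{t+1})\le\frac\Gamma u\Big(\frac1{1+\gamma/2}+\frac{2\beta}{\gamma\Gamma}+\frac{\varepsilon\beta^2}{4\Gamma}\Big)\le(1-\gamma/4)V(u).
\]
If $u\le-\Gamma$, then $\beta\le\gamma|u|/2$, and
\[
\E V(u_{t+1})\le1+\varepsilon\big((1-\gamma)|u|+\beta\big)\le V(u)-\varepsilon\gamma|u|/2\le(1-\gamma\varepsilon\Gamma/4)V(u).
\]
If $|u|<\Gamma$, then $V(u)\ge1$, and \eqref{eq:escape} gives
\[
\E V(u_{t+T})\le1-p/2+\varepsilon(\Gamma+\beta T)\le(1-p/4)V(u).
\]

Split the trajectory into stages, of one round in the first two cases and of $T$ rounds in the third. Each stage that starts in the band multiplies the conditional expectation of $V$ by at most $1-\eta$. Since $|u_t|\le2\kappa N$, we always have $1/(2\kappa N)\le V(u_t)\le3\kappa N$. The probability that $k$ consecutive stages start in the band is therefore at most $6\kappa^2N^2(1-\eta)^k$. Taking $k=t_1/T$ proves the claim.
\end{proof}

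\begin{theorem}[Global convergence with finite batches]
\label{th:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:land} hold. There are $N_0$ and $C$, depending only on the problem, the law of the signals, $\kappa$ and $\nu$, with the following property. For every connected network, every admissible solver, every full-rank $X^0$ and every $N\ge N_0$,
\begin{equation}
\label{eq:main}
\E\big[L(x^i)-L^\star\big]\le\frac{\kappa^{O(1)}\nu}{N}\qquad\text{for all } i\ge C\log N .
\end{equation}
If the solver is smooth, one can take $N_0=(\kappa\nu)^{O(1)}$ and $C=\kappa^{O(1)}\log^2\nu$.
\end{theorem}

\begin{proof}
Take $(T,p)$ from Lemma~\ref{lem:escape}, or from Lemma~\ref{lem:smooth} for a smooth solver. There are $|\mathcal V|\le3\kappa^2$ bands. Let $t_0\triangleq|\mathcal V|t_1$, so that $t_0\le\kappa^{O(1)}T^2p^{-1}\log N$, and take $N_0$ large enough that $t_0\le N$.

Fix $t\ge t_0$ and consider the $t_0$ rounds preceding $x_t$. Let $\mathcal G$ be the event that $\zeta_s\le\gamma N/(2\kappa)$ in all of them. Then
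\[
\Prob(\mathcal G^c)\le t_0\frac{4\kappa^2\beta^2}{\gamma^2N^2}\le\frac{\kappa^{O(1)}\nu}N .
\]
Every midpoint $z$ satisfies $\psi(z)\le z-\gamma/(2\kappa)$. By \eqref{eq:scalar} and the monotonicity of $\psi$, on $\mathcal G$ the cost never moves to a higher band during these rounds.

Divide the rounds into $|\mathcal V|$ blocks of length $t_1$, and apply Lemma~\ref{lem:band} to each block but the last. Outside $\mathcal G^c$ and an event of probability at most $|\mathcal V|/N$, each of these blocks either starts in the lowest band or ends in a lower band than it started in. The last block is then spent entirely in the lowest band, where \eqref{eq:scalar} reads
\[
L(x_{s+1})-L^\star\le(1-\gamma)\big(L(x_s)-L^\star\big)+\zeta_s/N .
\]
Outside the exceptional events we thus have
\[
L(x_t)-L^\star\le2\kappa(1-\gamma)^{t_1}+\frac1N\sum_{s=t-t_1}^{t-1}(1-\gamma)^{t-1-s}\zeta_s .
\]
The right-hand side is non-negative, with expectation at most $(1+\beta/\gamma)/N$. On the exceptional events the excess cost is at most $2\kappa$. This proves \eqref{eq:main} for $i=tK$. By \eqref{eq:onestep}, the iterations within a round add at most $\beta/N$ in expectation. The constants for smooth solvers follow from $p=1/2$ and $T\le\kappa^{O(1)}\log\nu$.
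\end{proof}

Theorem~\ref{th:main} needs no random initialization, no injected noise and no condition on the limit points. In particular, the blocks $X_k$ may lose rank. Since the bound is uniform in the initial filter, it also bounds the recovery time after an abrupt change in the statistics.

\begin{remark}[Problems with local minima]
In Lemma~\ref{lem:escape}, Assumption~\ref{ass:land}(ii) is used only at a stationary point within $D/\sqrt N$ of the current iterate. Without (ii), stop the algorithm when it first comes that close to a stationary point with positive semidefinite Hessian. Up to that time, Lemmas~\ref{lem:escape} and~\ref{lem:band} hold in every band, including the lowest one, which cannot be left downwards. The algorithm therefore stops within $O(\log N)$ iterations with probability $1-O(1/N)$.
\end{remark}

\section{Exact versus Inexact Local Solvers}
\label{sec:compare}

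\subsection{An Exponential Gap in Convergence Time}

Consider PCA with $Q=1$ and two nodes. Node 1 has two channels, with coordinate vectors $\bm e_1$ and $\bm e_2$, and node 2 has $m$ channels. Let $\bm u$ be a unit vector supported on node 2, and let $\y$ be zero-mean Gaussian with covariance
\begin{equation}
R_0\triangleq2I+3\bm e_1\bm e_1^T+2(\bm e_2+\bm u)(\bm e_2+\bm u)^T .
\end{equation}
This models white noise, one sensor with additional noise, and a source seen by both nodes. The eigenvalues are $6$, $5$ and $2$ for every $m$, so the centralized problem is well conditioned. The noisy sensor $\bm e_1$ is a saddle point. We draw $X^0$ uniformly from the unit sphere.

\begin{theorem}[Exponential separation]
\label{th:sep}
There are absolute constants $c,C>0$ such that the following hold for $m\ge C$.
\begin{enumerate}
\item[(a)] With the exact solver and exact statistics, $L(x^i)-L^\star=1$ for all $i\ge1$, with probability at least $1-e^{-cm}$.
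\item[(b)] With the exact solver and any batch size $N\ge Cm$, $L(x^i)-L^\star\ge1/2$ for all $1\le i\le e^{cm}$, with probability at least $1-e^{-cm}$. This remains true for every covariance $R$ with $\norm{R-R_0}_2\le c\sqrt{m/N}$.
\item[(c)] With one gradient step of size $c$ per iteration and $N\ge m^C$, $\E[L(x^i)-L^\star]\le Cm^4/N$ for all $i\ge C\log^2m\,\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}
When node 1 updates, the local space is spanned by $\bm e_1$, $\bm e_2$ and the unit vector $\bm v$ along the current filter of node 2. Let $\omega=\bm u^T\bm v$. The compression of $R_0$ to this space has eigenvalues $5$, $4+2\omega^2$ and $2$. If $|\omega|\le1/2$, its top eigenvector is $\bm e_1$, with an eigengap of at least $1/2$. Initially $\bm v$ is uniform on a sphere in $\R^m$, so $|\omega|\le1/2$ except with probability $2e^{-m/8}$.

(a) The first iteration then returns $\pm\bm e_1$. From there on, the local space is spanned by $\bm e_1$ and the channels of the updating node. For both nodes the two largest local eigenvalues are $5$ and $4$, so the filter remains $\pm\bm e_1$.

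(b) Let $s=\sqrt{m/N}$ and $\delta=1/300$, and take $c\le\delta$. We can make $s$ as small as needed by increasing $C$. We show that a round which starts with $|\omega|\le1/2$ ends with $|\omega|\le1/2$, and has both iterates within $O(s)$ of $\pm\bm e_1$, except with probability $e^{-\Omega(m)}$. Such iterates have excess cost $1-O(s)$, so a union bound over the rounds proves (b).

For $N$ samples of a $k$-dimensional Gaussian vector and $k+t\le N$, the sample covariance has relative spectral error $O(\sqrt{(k+t)/N})$, except with probability $2e^{-t}$ \cite[Section 4.7]{vershynin}. Let $\hat R$ be the sample covariance of the current batch. Except with probability $e^{-\Omega(m)}$, we thus have $\norm{\hat R-R_0}_2=O(s)$, and the compression of $\hat R-R_0$ to a three-dimensional subspace chosen before the batch has norm at most $2\delta s$.

Consider the update of node 1. By the Davis--Kahan theorem, the sine of the angle between the top eigenvectors of two symmetric matrices is at most twice the norm of their difference divided by the eigengap of the first \cite{yws}. The sine of the angle between the new filter and $\bm e_1$ is therefore at most $8\delta s$. The unit vector $\bm w$ along its block at node 1 then satisfies $|\bm e_2^T\bm w|\le8\delta s$.

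Consider next the update of node 2, with a new $\hat R$. The local matrix is
\[
\begin{bmatrix}\bm w^T\hat R\bm w&\bm g^T\\ \bm g&\hat R_{22}\end{bmatrix}=\begin{bmatrix}5&0\\0&2I+2\bm u\bm u^T\end{bmatrix}+O(s),
\]
where $\bm g$ is the block of $\hat R\bm w$ at node 2. Its top eigenvalue is $\hat\lambda=5+O(s)$, and its top eigenvector is within $O(s)$ of $\pm\bm w$. The block of that eigenvector at node 2 is a non-zero multiple of
\begin{equation}
\label{eq:newv}
(\hat\lambda I-\hat R_{22})^{-1}\bm g=\Big(\bm u\bm u^T+\tfrac13(I-\bm u\bm u^T)+O(s)\Big)\bm g .
\end{equation}
Using the subspace spanned by $\bm e_1,\bm e_2,\bm u$, we have $|\bm u^T\bm g|\le2|\bm e_2^T\bm w|+2\delta s\le18\delta s$.

On the other hand, condition on the $N$ samples $z_j$ of $\bm w^T\y$. Since $R\succeq\frac32I$, the vector $\bm g$ is then Gaussian with covariance at least $N^{-2}\sum_jz_j^2\,I$, and $\sum_jz_j^2\ge N$ except with probability $e^{-\Omega(N)}$. By Anderson's inequality \cite{anderson}, shifting a centered Gaussian vector or enlarging its covariance cannot increase the probability of a centered ball. Hence $\norm{\bm g}\ge s/2$, except with probability $e^{-\Omega(N)}+\Prob(\chi^2_m\le m/4)=e^{-\Omega(m)}$. By \eqref{eq:newv}, the new overlap satisfies
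\[
|\omega|\le\frac{36\delta+O(s)}{1/3-O(s)}\le\frac12 .
\]

(c) We apply Theorem~\ref{th:main}. The stationary values are $-6$, $-5$ and $-2$. For a unit vector $X$, $\norm{\nabla L}=2\norm{(R_0+L(x)I)X}$. All eigenvalues of $R_0$ but a nearest one are at distance at least $1/2$ from $-L(x)$, so $\norm{\nabla L(x)}\ge\sin d(x,\Omega)$. The derivatives of $F(X,R)=-X^TRX/X^TX$ up to order three are bounded independently of $m$. By Appendix~\ref{apx:solvers}, the gradient step is thus smooth, with $\kappa$ an absolute constant. Finally, $\E\norm\y^8=O(m^4)$, and $\operatorname{Var}(\y^TS\y)=2\tr(SR_0SR_0)\ge8\norm S^2$ for symmetric $S$. Hence $\nu=O(m^4)$.
\end{proof}

For $N$ a fixed large power of $m$, the gradient step thus converges in $O(\log^3m)$ iterations, while the exact solver needs $e^{\Omega(m)}$. The exact solver discards the old filter of node 2 and rebuilds it from one batch, in which the direction $\bm u$ is buried in $m$ dimensions of noise. The gradient step retains the old filter, so that the evidence for $\bm u$ accumulates.

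In (a) and (b), all local eigengaps exceed $1/4$. The safeguarded exact solver with that threshold therefore produces the same iterates, and it is admissible with an absolute $\kappa$. This has two consequences for Theorem~\ref{th:main}. Its conclusion fails with exact statistics. Also, for general admissible solvers, $N_0$ and $C$ cannot both be polynomial in $\kappa$ and $\nu$.

\subsection{Steady-State Accuracy}

We now determine the constant in front of $1/N$ for Max-SNR filtering of $Q$ sources. Let $\y$ and $\n$ be independent zero-mean Gaussian signals, as when $\n$ is recorded during noise-only periods. Let $R_n\succ0$, and let $R_y-R_n$ be positive semidefinite of rank $Q$. The generalized eigenvalues are then $\lambda_1\ge\dots\ge\lambda_Q>1$, followed by $M-Q$ ones.

The solver performs $r$ power iterations. By $r=\infty$ we mean the safeguarded exact solver with a threshold below $\lambda_Q-1$. By eigenvalue interlacing, this solver is exact whenever the filter is near the optimum and the statistics are near their true values.

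\begin{theorem}[Steady-state law]
\label{th:steady}
Suppose that each updating node uses a fixed tree and that the blocks of the optimal filter have rank $Q$. If $N\to\infty$ and $i/\log N\to\infty$, then, from any initial filter,
\begin{equation}
\label{eq:law}
N\big(L(x^i)-L^\star\big)\ \xrightarrow{\ d\ }\ \sum_{j=1}^Q\lambda_j\,\frac{\lambda_j+1}{\lambda_j-1}\cdot\frac{1-\lambda_j^{-r}}{1+\lambda_j^{-r}}\;Y_j,
\end{equation}
where the $Y_j$ are independent $\chi^2_{M-Q}$ variables. The filter computed by a fusion center from one uncompressed batch obeys \eqref{eq:law} with $r=\infty$.
\end{theorem}

\begin{proof}
Change coordinates so that $R_n=I$ and $R_y=\diag(\Sigma,I)$, with $\Sigma=\diag(\lambda_1,\dots,\lambda_Q)$. Near the optimum $x^\star$, write $x=\range X$ with $X=[I_Q,E^T]^T$. Denoting by $E_j$ the columns of $E$,
\begin{equation}
\label{eq:excess}
L(x)-L^\star=\sum\nolimits_j(\lambda_j-1)\norm{E_j}^2+O(\norm E^4).
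\end{equation}
The minimizer is unique, so Theorem~\ref{th:main} shows that $\sqrt NE^i$ is bounded in probability, uniformly in $i\ge C\log N$.

By the rank assumption, the local space of node $q$ depends smoothly on $x$ near $x^\star$. At $x^\star$, its orthogonal projector has the form $\diag(I_Q,P_q)$. The ranges of $P_1,\dots,P_K$ together span $\R^{M-Q}$, because each local space contains the channels of its node.

We first linearize one iteration. Let $\hat R_y,\hat R_n$ be the sample covariances, let the subscript $21$ denote their lower left $(M-Q)\times Q$ blocks, and set
\[
\hat E\triangleq(\hat R_{y,21}-\hat R_{n,21}\Sigma)(\Sigma-I)^{-1},\qquad\delta\triangleq\norm E+\norm{\hth^i-\tho}.
\]
A power step maps $X$ to $\Pi\hat R_n^{-1}\hat R_yX$, where $\Pi=\diag(I_Q,P_q)+O(\delta)$ is the $\hat R_n$-orthogonal projector onto the local space. Direct expansion gives
\[
\hat R_n^{-1}\hat R_yX=XG+\begin{bmatrix}0\\(\hat E-E)(\Sigma-I)\end{bmatrix}+O(\delta^2),\qquad G=\Sigma+O(\delta).
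\]
Since $\Pi X=X$, the step replaces $E$ by $E+P_q(\hat E-E)(I-\Sigma^{-1})+O(\delta^2)$. After $r$ steps,
\begin{equation}
\label{eq:ar}
E_j^{i+1}=(I-\alpha_jP_q)E_j^i+\alpha_jP_q\hat E_j+O(\delta^2),\qquad\alpha_j\triangleq1-\lambda_j^{-r}.
\end{equation}
For the exact solver, the eigengap gives $E^{i+1}=O(\delta)$. The columns of $[0,(E^{i+1}-E^i)^T]^T$ lie in the local space, so $(I-P_q)(E^{i+1}-E^i)=O(\delta^2)$. The exact solution is also a fixed point of the power step, so $P_q(\hat E-E^{i+1})=O(\delta^2)$. Thus \eqref{eq:ar} holds with $\alpha_j=1$. Taking $P_q=I$ shows that the fusion center has error $\hat E+O_{\Prob}(1/N)$.

By the central limit theorem, $\sqrt N\hat E$ converges to a matrix with independent centered Gaussian entries. Those of column $j$ have variance $s_j^2\triangleq(\lambda_j+\lambda_j^2)/(\lambda_j-1)^2$. With such inputs, the linear part of \eqref{eq:ar} preserves the law $\mathcal N(0,v_jI)$, where
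\[
v_j\triangleq\frac{\alpha_j}{2-\alpha_j}\,s_j^2,
\]
\emph{whatever the projector $P_q$}. Indeed, it is the identity on $\ker P_q$, and $(1-\alpha_j)^2v_j+\alpha_j^2s_j^2=v_j$ on $\range P_q$. This is the invariance behind Adler's relaxed Gibbs sampler \cite{adler}.

The product of the matrices $I-\alpha_jP_q$ over $K$ consecutive iterations has spectral norm less than one, since a vector whose norm is preserved must lie in every $\ker P_q$. Let $\Psi$ be the product over the last $kK$ iterations. Along a subsequence with $i\bmod K$ fixed, unrolling \eqref{eq:ar} gives
\[
\sqrt NE_j^i=\Psi\sqrt NE_j^{i-kK}+W_j+o_{\Prob}(1),
\]
where the $W_j$ converge jointly to independent $\mathcal N(0,v_j(I-\Psi\Psi^T))$ vectors. Letting $N\to\infty$ and then $k\to\infty$, the columns of $\sqrt NE^i$ converge to independent $\mathcal N(0,v_jI)$ vectors. Substitution in \eqref{eq:excess} gives \eqref{eq:law}.
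\end{proof}

The law \eqref{eq:law} involves neither the number of nodes, nor the topology, nor the allocation of channels to nodes. With the exact solver, DASF therefore loses no first-order accuracy by compressing the signals, and gains none by solving smaller problems. A truncated solver is strictly more accurate, because it averages over past batches. For one source at an output SNR of $0$~dB ($\lambda_1=2$), a single power iteration has one third of the limiting excess cost of the exact solver.

\section{Conclusion}
\label{sec:concl}

We have shown that DASF with finite batches reaches the global optimum of principal component, generalized eigenvalue and trace-ratio problems with any admissible local solver, and that the estimation errors are what makes this possible. Solving the local problems exactly can be harmful: it can lengthen convergence exponentially and increase the steady-state error. The analysis assumes independent samples and does not cover non-smooth costs or constraints other than that of \eqref{eq:problem}. The constants of Theorem~\ref{th:main} are conservative. In particular, $\kappa$ depends on the spacing of all stationary values, and not only on the dominant eigengap.

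\appendices

\section{Common Admissible Solvers}
\label{apx:solvers}

Below, $\hth=\hth^i$ is close to $\tho$, $X=X^i$ is normalized for the current batch, $C_q=C_q(X)$, and $\tilde F(\tilde X)\triangleq F(C_q\tilde X,\hth)$. Normalized filters have singular values bounded above and below. Hence $\norm{C_q}_2$ is bounded, $d(x,x')\lesssim\norm{X-X'}$ for normalized $X$ and $X'$, and gradient norms at normalized and at orthonormal bases agree up to constant factors. Here $\lesssim$ hides constants independent of $i$ and $N$. The first block of $\nabla\tilde F=C_q^T\nabla F$ is $\nabla_qF$.

\subsection{The Inexact Solvers of \cite{inexact}}

Let $\tilde L$ be $\tilde F$ plus the indicator function of the local constraint $\tilde X^T\tilde R_n\tilde X=I_Q$. With uniform constants $c_1,c_2>0$, the conditions of \cite{inexact} require the inner iterates to start at $\tilde X^0$ and to satisfy
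\[
\tilde L(\tilde X^j)-\tilde L(\tilde X^{j+1})\ge c_1\norm{\tilde X^{j+1}-\tilde X^j}^2,\qquad\dist\big(0,\partial\tilde L(\tilde X^{j+1})\big)\le c_2\norm{\tilde X^{j+1}-\tilde X^j}.
\]
Suppose that $r\ge1$ steps are taken, with $r$ bounded, and let $\Delta$ be the total decrease. The first condition gives $d(x^i,x^{i+1})^2\lesssim\norm{\tilde X^r-\tilde X^0}^2\le r\Delta/c_1$. It also shows that $\tilde X^1$ is bounded.

The constraint is regular, since its derivative in the direction $\tilde XG$ is $G+G^T$. Every $W\in\partial\tilde L(\tilde X^1)$ thus has the form $W=\nabla\tilde F(\tilde X^1)+\tilde R_n\tilde X^1S$. As $\tilde F$ depends only on the range of its argument, $\tilde X^{1T}\nabla\tilde F(\tilde X^1)=0$, so $S=\tilde X^{1T}W$ and $\norm{\nabla\tilde F(\tilde X^1)}\lesssim\norm W$. The second condition and (F1) now give $\norm{\nabla_qF(x^i,\hth)}^2\lesssim\norm{\tilde X^1-\tilde X^0}^2\lesssim\Delta$. This proves \eqref{eq:adm}.

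\subsection{Gradient Step}

The update $\tilde X=\tilde X^0-\mu\nabla\tilde F(\tilde X^0)$, followed by normalization, gives
\begin{equation}
\label{eq:gradstep}
x^{i+1}=\range\big(X-\mu C_qC_q^T\nabla F(X,\hth)\big).
\end{equation}
For small $\mu$, Taylor's theorem shows that the decrease is at least $\frac\mu2\norm{C_q^T\nabla F}^2$. Since $\norm{\nabla_qF}\le\norm{C_q^T\nabla F}$ and $d(x^i,x^{i+1})\lesssim\mu\norm{C_q^T\nabla F}$, condition \eqref{eq:adm} holds.

Suppose that each node uses a fixed tree. The matrix $C_qC_q^T=I^{(q)}I^{(q)T}+\sum_lD_lXX^TD_l$ is a polynomial in $X$ and is unchanged under $X\mapsto XU$. Thus \eqref{eq:gradstep} is a smooth function of $(x^i,\hth)$ that fixes stationary points. In a chart, it differs from the identity by $O(\mu)$, together with its first two derivatives. If $\mu$ is a small multiple of $1/K$, a composition of $K$ such maps has bounded first and second derivatives, so the solver is smooth. The resulting $\kappa$ is polynomial in $K$, $Q$, $1/\mu$, $\norm{R_n}_2$, $\norm{R_n^{-1}}_2$ and the bounds on the first three derivatives of $F$. It has no further dependence on $M$.

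\subsection{Power Method}

In an $\hat R_n$-orthonormal basis of the local space, the local cost is $-\tr(Y^TSY)$ with $Y^TY=I_Q$. The eigenvalues of $S$ lie in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. A power step is given by the polar decomposition $SY=Y^+P$, and the eigenvalues of $P=(Y^TS^2Y)^{1/2}$ lie in the same interval. As in \cite{journee}, convexity of $\tr(Y^TSY)$ shows that the decrease is at least
\[
2\langle SY,Y^+-Y\rangle=\tr\big((Y^+-Y)P(Y^+-Y)^T\big)\ge\underline\lambda\norm{Y^+-Y}^2 .
\]
The local gradient is $-2(I-YY^T)SY=-2(I-YY^T)(Y^+-Y)P$, of norm at most $2\overline\lambda\norm{Y^+-Y}$. It bounds $\norm{\nabla_qF}$ up to a constant, because the local space contains the channels of node $q$. Summing over a bounded number of steps gives \eqref{eq:adm}.

\subsection{Safeguarded Exact Solver}

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$, with unit eigenvectors $\bm s_l$, and let $\pi_l=\norm{Y^T\bm s_l}^2$. The exact solution decreases the cost by
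\[
\sum_{l\le Q}\mu_l(1-\pi_l)-\sum_{l>Q}\mu_l\pi_l\ge(\mu_Q-\mu_{Q+1})\sum_{l>Q}\pi_l .
\]
The last sum is the sum of the squared sines of the principal angles between the old and the new subspace. When the eigengap exceeds the threshold, the decrease therefore bounds $d(x^i,x^{i+1})^2$ up to a constant. It is also at least the decrease of one power step, which bounds $\norm{\nabla_qF}^2$. This proves \eqref{eq:adm}.

\section{Common Problems Satisfying Assumption~\ref{ass:land}}
\label{apx:problems}

\subsection{PCA and GEVD}

The map $x\mapsto R_n^{1/2}x$ is a diffeomorphism of a compact manifold, so we may take $R_n=I$ and $L=-\tr(X^TSX)$ with $S$ symmetric. The stationary points are the invariant subspaces of $S$. They form finitely many disjoint compact manifolds, one for each allocation of the $Q$ dimensions among the eigenspaces, and $L$ is constant on each.

At a stationary point spanned by the eigenvectors with indices in a set $\mathcal I$, the Hessian has eigenvalues $2(\lambda_j-\lambda_l)$, with $j\in\mathcal I$ and $l\notin\mathcal I$. One of them is negative unless the point is a global minimizer, which is (ii). The kernel consists of the rotations within eigenspaces, and is exactly the tangent space of the stationary manifold. The Hessian is thus invertible in the normal directions, and \eqref{eq:taylor} gives $d(x,\Omega)\lesssim\norm{\nabla L(x)}$ near $\Omega$. Away from $\Omega$, the same bound holds by compactness. This proves (i).

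\subsection{Trace Ratio}

Let $\bar x$ be stationary with value $c$, and write
\[
L(x)-c=\frac{-\tr\big(X^T(R_y+cR_v)X\big)}{\tr(X^TR_vX)} .
\]
The numerator is a cost of the previous type. It vanishes at $\bar x$ and is stationary there. Along its stationary manifold through $\bar x$, $L$ is therefore stationary as well, and the two Hessians differ by a positive factor. The Hessian of $L$ is again invertible in the normal directions, so these manifolds are isolated and, by compactness, finite in number. This gives (i) as before. If the Hessian at $\bar x$ has no negative eigenvalue, then $\bar x$ minimizes the numerator. In that case $L\ge c$ everywhere, which proves (ii).

\end{document}
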